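# Isotonic Quantile Regression: Strong Approximation of the Quantile Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the isotonic quantile regression estimator at a fixed interior point, as a process indexed by the quantile level. Under local smoothness, monotonicity and design conditions, the standardized error is coupled with a continuous process having Chernoff marginals. On compact intervals of levels this gives a functional limit theorem, which contains the theorem of Abrevaya (2005), and a simultaneous confidence band. For stochastically ordered conditional distributions, the coupling extends to levels that tend to zero or one. For such distributions and regular designs, a necessary and sufficient condition is given for the standardized error, measured on the probability scale, to have Chernoff's limit along a sequence of levels. In smooth location models with an equispaced design and symmetric beta, normal, logistic or Student errors, the uniform approximation holds exactly up to this boundary.

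*AMS (2000) subject classification.* 62G08, 62G20, 60F17.

*Keywords and phrases.* Isotonic quantile regression, cube-root asymptotics, Kiefer process, intermediate quantiles, subsampling.

## 1 Introduction

Let $y_1,\dots,y_n$ be independent, where $y_i$ has distribution function $F(\cdot|x_i)$ and the $x_i$ are design points in $[0,1]$, possibly tied. The conditional $\lambda$-quantile is
$$f_\lambda(x)=\inf\{y:F(y|x)\ge\lambda\},\qquad 0<\lambda<1 .$$
When $f_\lambda$ is nondecreasing, it can be estimated by isotonic quantile regression (Casady and Cryer (1976)). Throughout, $\hat f_{\lambda,n}$ is any nondecreasing function that minimizes
$$\sum_{i=1}^n (y_i-f(x_i))\{\lambda-1(y_i\le f(x_i))\}.\tag{1}$$

For one fixed $\lambda$ and an interior point $x_0$, Abrevaya (2005, Theorem 2.1) proved under smoothness conditions that
$$\Big\{\frac{nh\,q(\lambda)^2}{4\lambda(1-\lambda)f'_\lambda(x_0)}\Big\}^{1/3}\big(\hat f_{\lambda,n}(x_0)-f_\lambda(x_0)\big)\xrightarrow{d}\mathcal Z.\tag{2}$$
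Here $h$ is the design density at $x_0$ and $q(\lambda)$ is the conditional density at the quantile. The limit $\mathcal Z$ has Chernoff's distribution: it is the maximizer of $B(t)-t^2$, with $B$ a two-sided Brownian motion.

Wright (1984) and Wang and Huang (2002) give other limit laws at a fixed level. The closest result across levels is due to Mösching and Dümbgen (2020, Theorem 3.6). In the Lipschitz case they obtain the rate $O_P(n^{-1/3})$ uniformly over levels at which the conditional density is bounded away from zero, but no limit law. For isotonic least squares at one point, Han and Kato (2022) give Berry–Esseen bounds. Mallick, Sarkar and Kuchibhotla (2023) treat triangular arrays whose error variance has a positive limit, which excludes the indicators that arise at levels tending to zero. I know of no limit law for the process $\lambda\mapsto\hat f_{\lambda,n}(x_0)$.

This paper strengthens (2) in two ways, under the assumptions of Section 2. First, the whole process is approximated in the supremum norm by a continuous functional of a Kiefer process. The obstacle is that the slope of a convex minorant at zero is a discontinuous functional wherever the minorant has a corner at zero. That is a null event at each level, but there are uncountably many levels. The proof excludes such corners at all levels at once, with a quantitative bound.

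Second, under stochastic ordering the approximation extends into the tails, and the point at which Chernoff's limit fails is identified. In the normal location model with an equispaced design, for example, the approximation holds on $[\lambda_n,1-\lambda_n]$ if and only if $n\lambda_n/\sqrt{\log n}\to\infty$, when errors are measured on the probability scale. These results are isotonic counterparts of the theory of Csörgő and Révész (1978) for sample quantiles and of Chernozhukov (2005) for linear regression quantiles in the tails.

Section 2 states the results. Section 3 derives a confidence band by subsampling, and Section 4 applies the theory to location models. Proofs are in the Appendix.

## 2 Results

Fix $x_0\in(0,1)$ and an interval $\Lambda\subset(0,1)$, which may be a single point or all of $(0,1)$. Write $\bar\lambda=\lambda(1-\lambda)$ and $\operatorname{logit}\lambda=\log\{\lambda/(1-\lambda)\}$. Fix constants $C_0>0$, $\gamma\in(0,1]$ and $0<\delta\le\min(x_0,1-x_0)$. Let $\Lambda^\delta$ be the set of levels within logit distance $\delta$ of $\Lambda$. A positive function $\varphi$ on $\Lambda^\delta$ is called *tame* if
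$$|\log\varphi(\mu)-\log\varphi(\mu')|\le C_0|\operatorname{logit}\mu-\operatorname{logit}\mu'|^\gamma$$
whenever the logit distance is at most one. This notion is modelled on the tail condition of Csörgő and Révész (1978).

ASSUMPTION 1. (Local linearity) There is a tame function $b$ such that, with $\ell(\mu)=\min\{1,\bar\mu/b(\mu)\}$,
$$\big|F(f_\mu(x_0)\,|\,x_0+u)-\mu+b(\mu)u\big|\le C_0\,b(\mu)|u|\,\{|u|/\ell(\mu)\}^\gamma$$
for all $\mu\in\Lambda^\delta$ and $|u|\le\delta\ell(\mu)$.

ASSUMPTION 2. (Monotonicity) One of the following holds.

(a) $F(y|x)$ is nonincreasing in $x$ for every $y$.

(b) $\Lambda$ is compact, and $f_\lambda$ is nondecreasing for each $\lambda\in\Lambda$.

ASSUMPTION 3. (Design) $H_n(x)=n^{-1}\sum_i1(x_i\le x)$ converges pointwise to a function $H$ that is differentiable at $x_0$, with $h=H'(x_0)>0$.

ASSUMPTION 4. (Density) On $\Lambda^\delta$, the map $\mu\mapsto f_\mu(x_0)$ has derivative $1/q(\mu)$, where $q$ is tame.

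In a smooth model, $b(\lambda)=q(\lambda)f'_\lambda(x_0)$. Define
$$w_n(\lambda)=\Big\{\frac{4\bar\lambda}{nh\,b(\lambda)^2}\Big\}^{1/3},\qquad N_n(\lambda)=nh\,w_n(\lambda)\bar\lambda,\qquad \sigma_n(\lambda)=b(\lambda)w_n(\lambda).$$
The estimator pools a window of width about $w_n$, and $N_n$ is the variance of the number of exceedances in that window. The regularity of the design at scale $r$ is measured by
$$d_n(r)=\sup_{u\in\mathbb R}\frac{|H_n(x_0+u)-H_n(x_0)-hu|}{h(r+u^2/r)}.$$
The small parameter of the theory is
$$\rho_n(\lambda)=w_n(\lambda)+N_n(\lambda)^{-1/2}+d_n(w_n(\lambda)).$$
The standardized errors on the probability scale and on the response scale are
$$T_n(\lambda)=\frac{F(\hat f_{\lambda,n}(x_0)|x_0)-\lambda}{\sigma_n(\lambda)},\qquad \tilde T_n(\lambda)=\frac{q(\lambda)\{\hat f_{\lambda,n}(x_0)-f_\lambda(x_0)\}}{\sigma_n(\lambda)}.$$
The second is the left side of (2). The first does not require a density.

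Let $K(s,\lambda)$, $s\in\mathbb R$, be a two-sided Kiefer process. This is the continuous centred Gaussian field with covariance $(|s|\wedge|s'|)(\lambda\wedge\lambda'-\lambda\lambda')$ if $ss'>0$, and zero otherwise. Put $\tau(\lambda)=\{\bar\lambda/b(\lambda)^2\}^{1/3}$ and
$$X_\lambda(t)=\frac{K(\tau(\lambda)t,\lambda)}{\sqrt{\tau(\lambda)\bar\lambda}},\qquad \Psi_{\lambda,z}(t)=X_\lambda(t)-t^2+2zt,$$
$$D_\lambda(z)=\sup_{t\ge0}\Psi_{\lambda,z}(t)-\sup_{t\le0}\Psi_{\lambda,z}(t).$$
Each $X_\lambda$ is a standard two-sided Brownian motion.

THEOREM 2.1. *Let Assumptions 1–3 hold.*

*(i) Almost surely, $D_\lambda$ has exactly one zero $Z(\lambda)$ for every $\lambda\in\Lambda$, and $Z$ is continuous. Each $Z(\lambda)$ is distributed as $\mathcal Z$.*

*(ii) There are constants $c>0$, depending only on $\gamma$, and $C<\infty$ with the following property. For all large $n$, the sample and a copy $Z_n$ of $Z$ can be defined on one probability space so that, for every $\Lambda_n\subset\Lambda$,*
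$$P\big(|T_n(\lambda)-Z_n(\lambda)|\le C\rho_n(\lambda)^c\ \text{ for all }\lambda\in\Lambda_n\big)\ge1-CR_n.\tag{3}$$
*Here, with $\sup\emptyset=0$,*
$$R_n=\sum_{j\in\mathbb Z}\sup\{\rho_n(\lambda)^c:\lambda\in\Lambda_n,\ j\le\operatorname{logit}\lambda<j+1\}.$$

*(iii) If Assumption 4 also holds, then (3) holds for $\tilde T_n$ as well.*

The bound has no logarithmic factor in $n$. If $\rho_n$ decays geometrically in the logit of the level as one moves inward from the ends of $\Lambda_n$, then $R_n\to0$ as soon as $\rho_n\to0$ at the ends. The exponent $c$ given by the proof is small, and it is not claimed to be optimal. Random covariates are handled by conditioning, since the law of $Z$ does not involve the design.

COROLLARY 2.2. *Let Assumptions 1–4 hold, let $\Lambda$ be compact, and let $\sup_x|H_n(x)-H(x)|=o(n^{-1/3})$. Then, in $\ell^\infty(\Lambda)$,*
$$n^{1/3}\{\hat f_{\lambda,n}(x_0)-f_\lambda(x_0)\}\rightsquigarrow s(\lambda)Z(\lambda),\qquad s(\lambda)=\frac{\{4\bar\lambda b(\lambda)/h\}^{1/3}}{q(\lambda)}.$$
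*Theorem 2.1 of Abrevaya (2005) follows by taking $\Lambda=\{\lambda\}$.*

The next result shows that neither of the first two terms in $\rho_n$ can be dropped. Its design condition holds for $x_i=i/n$.

THEOREM 2.3. *Let Assumptions 1, 2(a) and 3 hold, and suppose that $d_n(r_n)\to0$ whenever $r_n\to0$ and $nr_n\to\infty$. For any sequence $\lambda_n\in\Lambda$,*
$$T_n(\lambda_n)\xrightarrow{d}\mathcal Z\quad\text{if and only if}\quad w_n(\lambda_n)\to0\ \text{ and }\ N_n(\lambda_n)\to\infty .$$

Under Assumption 4 the condition is also sufficient for $\tilde T_n$. Necessity is claimed only for $T_n$. The breakdown when the window stops shrinking resembles the transition found by Kieffer and Rohde (2025) in monotone binary regression.

The coupling also determines the size of the largest error over a growing range of levels. This is a first-order analogue of the result of Jaeschke (1979) for the standardized empirical process.

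THEOREM 2.4. *Let Assumptions 1–3 hold. Let $\Lambda_n\subset\Lambda$ be intervals of finite logit length $J_n\to\infty$ for which $R_n\to0$. Then*
$$(\log J_n)^{-1/3}\sup_{\lambda\in\Lambda_n}|T_n(\lambda)|\xrightarrow{P}(3/2)^{1/3}.$$
*Under Assumption 4 the same holds for $\tilde T_n$.*

## 3 Subsampling

The limit in Corollary 2.2 depends on $b$, $q$ and $h$, and the ordinary bootstrap is inconsistent for cube-root estimators (Abrevaya and Huang (2005)). Subsampling (Politis and Romano (1994)) avoids estimating these quantities.

Suppose that the pairs $(x_i,y_i)$ are i.i.d., and let $H$ be the distribution function of $x_i$. Use the smallest minimizer of (1), extended as a step function. For each subsample $S$ of size $k_n$, compute the estimator $\hat f^S_\lambda$ and the statistic
$$k_n^{1/3}\sup_{\lambda\in\Lambda}|\hat f^S_\lambda(x_0)-\hat f_{\lambda,n}(x_0)|.$$
Let $\hat c_n$ be the $(1-\alpha)$-quantile of these values, where $0<\alpha<1$.

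THEOREM 3.1. *Let Assumptions 1–4 hold with $\Lambda$ compact, and let $k_n\to\infty$ and $k_n/n\to0$. Then*
$$P\big(|\hat f_{\lambda,n}(x_0)-f_\lambda(x_0)|\le n^{-1/3}\hat c_n\ \text{ for all }\lambda\in\Lambda\big)\to1-\alpha .$$

This band is simultaneous over levels at one covariate value. It complements the bands of Dümbgen and Lüthi (2022), which are simultaneous over covariate values at one level.

## 4 Application to Location Models

Let $x_i=i/n$ and $y_i=\phi(x_i)+\epsilon_i$. The function $\phi$ is nondecreasing and twice continuously differentiable near $x_0$, with $\phi'(x_0)>0$. The errors are i.i.d. with one of the symmetric laws in Table 1, where $\beta>0$.

Table 1. Boundary of the Chernoff range ($\lambda\le1/2$)

| Error law | Order of $q(\lambda)$ | Order of $\psi(\lambda)$ | Boundary $\lambda_n^*$ |
|---|---|---|---|
| Beta$(\beta,\beta)$ | $\lambda^{1-1/\beta}$ | $\lambda^{1+1/\beta}$ | $n^{-\beta/(\beta+1)}$ |
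| Normal | $\lambda\sqrt{\log(1/\lambda)}$ | $\lambda/\sqrt{\log(1/\lambda)}$ | $\sqrt{\log n}/n$ |
| Logistic | $\lambda$ | $\lambda$ | $1/n$ |
| Student $t_\beta$ | $\lambda^{1+1/\beta}$ | $\lambda^{1+2/\beta}$ | $n^{-\beta/(\beta+2)}$ |

Here $\psi(\lambda)=\min\{q(\lambda)^2/\bar\lambda,\ \bar\lambda^2/q(\lambda)\}$.

COROLLARY 4.1. *In these models, the following are equivalent for any sequence $\lambda_n\le1/2$:*

*(i) $\lambda_n/\lambda_n^*\to\infty$;*

*(ii) $T_n(\lambda_n)\xrightarrow{d}\mathcal Z$;*

*(iii) $\sup_{\lambda_n\le\lambda\le1-\lambda_n}|T_n(\lambda)-Z_n(\lambda)|\xrightarrow{P}0$ for suitable copies $Z_n$ of $Z$.*

*When they hold, (iii) also holds for $\tilde T_n$.*

For bounded or normal errors, the limit fails because the window contains too few exceedances. For Student errors, it fails because the window no longer shrinks. With normal errors and $\lambda_n=(\log n)/n$, Theorem 2.4 shows that the largest standardized error over $[\lambda_n,1-\lambda_n]$ is $(1+o_P(1))(\frac32\log\log n)^{1/3}$.

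## Appendix

A *block* is a nonempty set $\{\lambda\in\Lambda:j\le\operatorname{logit}\lambda<j+1\}$. Constants $C$ do not depend on $n$ or on the block. By tameness and the form of $d_n$, the quantities $\bar\lambda,b,\tau,w_n,N_n,\sigma_n,\rho_n$ vary by bounded factors within a block. Dropping arguments and putting $m=nhw$, we have
$$m=(2nh)^{2/3}\tau,\qquad N=m\bar\lambda,\qquad \sigma=2\sqrt N/m=2\bar\lambda/\sqrt N .\tag{4}$$
The law of $\mathcal Z$ is symmetric and continuous, and by Groeneboom (1989),
$$\log P(\mathcal Z>z)\sim-\tfrac23z^3\qquad(z\to\infty).\tag{5}$$

Let $U_i$, $i\in\mathbb Z$, be independent uniform variables. Define $V(k,\nu)=\sum_{0<i\le k}\{1(U_i\le\nu)-\nu\}$ for $k\ge0$, and $V(k,\nu)=-\sum_{k<i\le0}\{1(U_i\le\nu)-\nu\}$ for $k<0$. Let $I_a=\{\nu:\nu\wedge(1-\nu)\le a\}$ for $0<a\le1/2$.

Two standard bounds are used. First, $V(k,\nu)/(1-\nu)$ is a martingale in each variable on either side of $k=0$. Apply Doob's inequality in both variables, use the symmetry $\nu\leftrightarrow1-\nu$, and sum over the ranges $|k|\le2^im$. This gives
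$$E\sup_{k\in\mathbb Z,\ \nu\in I_a}\frac{|V(k,\nu)|}{1+|k|/m}\le C\sqrt{ma}.\tag{6}$$
The same bound holds for $K$, with real $k$.

Second, let $\nu,\nu'$ range over a logit interval of bounded length on which $\bar\nu\asymp a$, and let $s,s'$ range over a bounded interval. The increments of $K(ms,\nu)/\sqrt{ma}$ have variance at most $C(|s-s'|+|\nu-\nu'|/a)$. Kolmogorov's continuity theorem then gives
$$E\sup\frac{|K(ms,\nu)-K(ms',\nu')|}{|s-s'|^{1/3}+(|\nu-\nu'|/a)^{1/3}}\le C\sqrt{ma}.\tag{7}$$

The first lemma is a form of the switch relation of Groeneboom (1985). For quantiles, compare Mösching and Dümbgen (2020, Lemma 2.3).

LEMMA A.1. *For fixed $\lambda$ and $y$, let*
$$S(x)=\sum_{x_i\le x}\{1(y_i\le y)-\lambda\}-\sum_{x_i\le x_0}\{1(y_i\le y)-\lambda\},\qquad \Delta=\sup_{x\ge x_0}S(x)-\sup_{x\le x_0}S(x).$$
*If $\Delta>0$ then $\hat f_{\lambda,n}(x_0)\le y$. If $\Delta<0$ then $\hat f_{\lambda,n}(x_0)>y$.*

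*Proof.* The difference between the values of (1) at $f'$ and at $f$ is
$$\int\sum_i\{1(y_i\le y)-\lambda\}\{1(f(x_i)\le y)-1(f'(x_i)\le y)\}\,dy .$$
For each $y$, take the largest initial segment $\{i:x_i\le x\}$ that maximizes $S$. The summands increase with $y$, so this segment increases with $y$. It is right-continuous in $y$, empty for small $y$ and full for large $y$. These segments are therefore the sublevel sets of a nondecreasing function.

It follows that for any minimizer, the segment $\{i:\hat f_{\lambda,n}(x_i)\le y\}$ maximizes $S$ for almost every $y$, and by right-continuity for every $y$. If $\hat f_{\lambda,n}(x_0)\le y$, it can be cut at some $x\ge x_0$, so $\Delta\ge0$. Otherwise it can be cut at some $x<x_0$, so $\Delta\le0$. ∎

In the tails, $N$ may grow arbitrarily slowly, so the $\log^2n$ error of Komlós, Major and Tusnády (1975) is too large. Castelle and Laurent-Bonvalot (1998) give a local refinement of that coupling. The following cruder version covers both tails at once and follows from a classical blocking argument.

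LEMMA A.2. *The $U_i$ and $K$ can be coupled so that, whenever $a\le1/2$ and $M=ma\ge1$,*
$$P\Big(\sup_{|k|\le m,\ \nu\in I_a}|V(k,\nu)-K(k,\nu)|>M^{15/32}\Big)\le CM^{-1/32}.$$

*Proof.* The two sides of zero are independent, so consider $k\ge0$. Let $\Pi$ be a unit Poisson process on $(0,\infty)\times(0,1)$, let $\tilde\Pi$ be its centred version, and let $W$ be white noise. We first couple them on a rectangle $Q$ of area $v$ so that
$$E\sup_{Q'\subset Q}|\tilde\Pi(Q')-W(Q')|\le Cv^{7/16},\tag{8}$$
where $Q'$ runs over subrectangles. By inclusion–exclusion, it suffices to treat those that share the lower left corner of $Q$. We use the inequality of Cairoli (1970), which is Doob's $L^p$ inequality applied in both variables. For $v\le1$ it gives (8) under any coupling.

For $v>1$, divide $Q$ into $p\times p$ congruent cells, with $p=\lceil v^{1/4}\rceil$. A centred Poisson variable of mean $v'=v/p^2\ge1/4$ is a sum of $\lceil v'\rceil$ i.i.d. terms with bounded fourth moments. Skorokhod embedding represents it as $B(\zeta)$, with $E\zeta=v'$ and $\operatorname{Var}\zeta\le Cv'$. Hence $E\{B(\zeta)-B(v')\}^2=E|\zeta-v'|\le C\sqrt{v'}$.

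Couple the cell totals in this way, independently, and fill in each cell conditionally on its totals. Over corner rectangles made of whole cells, the expected maximal difference is at most $C(p^2\sqrt{v'})^{1/2}\le Cv^{3/8}$. Any other corner rectangle differs from one of these by a subrectangle of one row and a subrectangle of one column. Fourth moments bound the expected maximum over the $2p$ rows and columns by $Cp^{1/4}(v/p)^{1/2}\le Cv^{7/16}$. This proves (8).

Now partition the strip into rectangles $(2^i,2^{i+1}]\times I$, with $i\in\mathbb Z$ and $I$ an interval between consecutive points of $\{2^{-j},1-2^{-j}:j\ge1\}$. Use (8) independently on each rectangle. Put
$$K(t,\nu)=W((0,t]\times(0,\nu])-\nu W((0,t]\times(0,1)),$$
and define $K'$ in the same way from $\tilde\Pi$. Sum the double geometric series given by (8), taking complements when $\nu\ge1-a$. The result is
$$E\sup_{t\le2m,\ \nu\in I_a}|K'(t,\nu)-K(t,\nu)|\le C(M^{7/16}+am^{7/16})\le CM^{7/16}.$$

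Order the points of $\Pi$ as $(\Gamma_i,U_i)$, with $\Gamma_1<\Gamma_2<\cdots$. Then $V(k,\nu)=K'(\Gamma_k,\nu)$. By Kolmogorov's inequality, $\max_{k\le m}|\Gamma_k-k|\le m^{3/4}$ outside an event of probability $m^{-1/2}$.

Cover $[0,2m]$ by $O(m^{1/4})$ intervals of length $m^{3/4}$ and use fourth moments again. The expected supremum of $|K(t,\nu)-K(t',\nu)|$ over $t,t'\le2m$, $|t-t'|\le m^{3/4}$ and $\nu\in I_a$ is at most $Cm^{1/16}(am^{3/4})^{1/2}\le CM^{7/16}$. Markov's inequality completes the proof. ∎

The next lemma rules out exceptional levels.

LEMMA A.3. *There is an absolute constant $c_1>0$ such that, for every block and every $L\ge10$, the following hold for all $\lambda$ in the block, outside an event of probability $CL^{-c_1}$.*

*(i) $|X_\lambda(t)|\le L(1+|t|)$ for all $t$. For $|z|\le3L$, both suprema in $D_\lambda(z)$ are attained in $|t|\le8L$.*

*(ii) $D_\lambda$ has a unique zero $Z(\lambda)$, and $|Z(\lambda)|\le2L$.*

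*(iii) $\pm D_\lambda(Z(\lambda)\pm\varepsilon)\ge2\varepsilon L^{-18}$ for every $\varepsilon>0$.*

*Proof.* By (6), (7) and Markov's inequality, outside an event of probability $C/L$,
$$|X_\lambda(t)|\le L(1+|t|)\ \ \text{for all }t,\qquad |X_\lambda(t)|\le L|t|^{1/3}\ \ \text{for }|t|\le1 .$$
For $|z|\le3L$ and $|t|\ge8L$, the first bound gives $\Psi_{\lambda,z}(t)<0=\Psi_{\lambda,z}(0)$, which proves (i). It also gives $D_\lambda(2L)\ge\Psi_{\lambda,2L}(1)-L>0$, and likewise $D_\lambda(-2L)<0$. As $D_\lambda$ is continuous and nondecreasing, it has a zero, and every zero lies in $[-2L,2L]$.

We next show that, outside an event of probability $CL^{-c_1}$, for every $\lambda$ in the block,
$$X_\lambda(t)\ge\sqrt t\quad\text{for some }t\in[L^{-8},L^{-4}].\tag{9}$$
Let $s_i=4^iL^{-8}\sup\tau$, with the supremum taken over the block. For large $L$, we have $s_i\le L^{-4}\inf\tau$ for all $0\le i\le r=\lceil\log L\rceil$. With infima over $j\le\operatorname{logit}\nu\le j+1$, set
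$$\xi_i=\inf_\nu\frac{K(s_i,\nu)}{\sqrt{s_i\bar\nu}},\qquad \eta_i=\inf_\nu\frac{K(s_i,\nu)-K(s_{i-1},\nu)}{\sqrt{s_i\bar\nu}}.$$
Then $\xi_i\ge\xi_{i-1}/2+\eta_i$, and $\eta_i$ is independent of the past. As a function of $\operatorname{logit}\nu$, the process $K(1,\nu)/\sqrt{\bar\nu}$ is a stationary Ornstein–Uhlenbeck process. The laws of $\xi_0$ and $\eta_i$ therefore do not depend on $i$, $j$ or $L$. They have finite means, and $\eta_i$ is unbounded above.

Put $e=E\eta_1^-$ and $p=P(\eta_1<1+4e)<1$. Let $\theta=(1-p)/(2e)$, $\vartheta=\max\{3/4,(1+p)/2\}$ and $\Phi(x)=1+\theta x^-$. Given the past, with $\xi_{i-1}^-=v$,
$$E\big[\Phi(\xi_i)1(\xi_i<1)\,\big|\,\text{past}\big]\le P(\eta_1<1+v/2)+\theta e+\theta v/2\le\vartheta(1+\theta v).$$
For $v\le8e$, the last step uses $p+\theta e\le\vartheta$. For $v>8e$, it uses $1+\theta e\le\vartheta+2\theta e\le\vartheta+\theta v/4$. Iterating gives $P(\xi_i<1\text{ for all }i\le r)\le C\vartheta^r$. If $\xi_i\ge1$, then (9) holds with $t=s_i/\tau(\lambda)$. This proves the claim.

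Let $Z$ be any zero of $D_\lambda$. With $t$ as in (9), the common value of the two suprema at $z=Z$ is at least
$$\sqrt t-5Lt\ge\sqrt t/2\ge L^{-4}/2 .$$
On the other hand, $\Psi_{\lambda,Z}(t)\le5L|t|^{1/3}$ for $|t|\le1$. So the maximizers on both sides satisfy $|t|\ge(L^{-5}/10)^3\ge L^{-18}$. Increasing $z$ by $\varepsilon$ therefore raises the right supremum by at least $2\varepsilon L^{-18}$, and it does not raise the left one. The case of decreasing $z$ is symmetric. This proves (iii) and uniqueness. ∎

**Proof of Theorem 2.1.** Letting $L\to\infty$ in Lemma A.3 shows that, almost surely, the zero is unique for all $\lambda$. By part (i) of the lemma, $D_\lambda(z)$ is jointly continuous, so $Z$ is continuous. Almost surely, $Z(\lambda)\le z$ if and only if the maximizer of $X_\lambda(t)-(t-z)^2$ is nonnegative. This maximizer is distributed as $z+\mathcal Z$, and symmetry gives (i).

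For (ii), label the design points to the right of $x_0$ as $1,2,\dots$ in increasing order, and the others as $0,-1,\dots$ in decreasing order. Take the coupling of Lemma A.2 and set $y_i=f_{U_i}(x_i)$, so that $y_i\le y$ if and only if $U_i\le F(y|x_i)$. Define $Z_n$ using $X_\lambda(t)=K(mt,\lambda)/\sqrt N$. By (4) and Brownian scaling, $Z_n$ is a copy of $Z$.

Fix a block, and let $\rho$ be the value of $\rho_n$ at one of its points. It suffices to show that $|T_n-Z_n|\le C\rho^c$ throughout the block, outside an event of probability $C\rho^c$. By enlarging $C$, we may assume that $\rho$ is smaller than any fixed constant.

Put $\gamma'=\min(\gamma,1/16)$, $L=\rho^{-\kappa}$ and $R=L^2$. Below, $A$ denotes absolute constants that do not depend on $\kappa$. We choose $\kappa>0$ so that $\kappa(A+20)\le\gamma'/2$ for the largest of them.

*Step 1: a good event.* Use (6), Lemma A.2 and (7), the last two with $m$ replaced by a multiple of $L^2m$. Outside an event of probability $C(L^{-1}+L^{-c_1}+\rho^{1/16})$, the conclusions of Lemma A.3 hold, together with
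$$|V(k,\nu)|\le L\sqrt N(1+|k|/m)\qquad\text{for all }k,\tag{10}$$
$$|V(k,\nu)-K(k,\nu)|\le L^2\rho^{1/16}\sqrt N\qquad\text{for }|k|\le2Rm,\tag{11}$$
$$|K(ms,\nu)-K(ms',\lambda)|\le L^2\sqrt N\{|s-s'|^{1/3}+(|\nu-\lambda|/\bar\lambda)^{1/3}\}\qquad\text{for }|s|,|s'|\le2R.\tag{12}$$
These hold for all $\lambda$ in the block and all $\nu$ within logit distance one of it. The rest of the argument is deterministic on this event.

*Step 2: approximation in the window.* Fix $\lambda$ in the block and $|z|\le3L$. Put $\mu=\lambda+z\sigma$. By (4), $|\mu-\lambda|\le CL\rho\bar\lambda$, so $\mu\in\Lambda^\delta$ and $b(\mu)/b(\lambda)=1+O((L\rho)^\gamma)$. Also $w/\ell(\mu)\le C(w+N^{-1/2})\le C\rho$.

Let $y=f_\mu(x_0)$, $p(x)=F(y|x)$ and $k(x)=n\{H_n(x)-H_n(x_0)\}$. Assumption 1 and the definition of $d_n$ give, for $|t|\le R$,
$$p(x_0+wt)=\lambda+\sigma\{z-t+O(L^A\rho^\gamma)\},\qquad k(x_0+wt)=m\{t+O(L^A\rho)\}.\tag{13}$$

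Let $0<t\le R$ and $\theta=\rho^{\gamma'/2}$. Divide $(0,t]$ into at most $R/\theta+1$ intervals $(t_{r-1},t_r]$ of length at most $\theta$, and put $k_r=k(x_0+wt_r)$. By (13), on the $r$th interval $p$ lies between two constants of the form
$$\nu_r=\lambda+\sigma\{z-t_r+O(\theta+L^A\rho^\gamma)\}.$$
The increment of $S$ over that interval therefore lies between the two corresponding values of
$$V(k_r,\nu_r)-V(k_{r-1},\nu_r)+(k_r-k_{r-1})(\nu_r-\lambda).$$
By (11), (12), (13) and $m\sigma=2\sqrt N$, each of these values equals
$$\sqrt N\Big\{X_\lambda(t_r)-X_\lambda(t_{r-1})+2\int_{t_{r-1}}^{t_r}(z-s)\,ds+O(\theta^2+L^A\rho^{\gamma'})\Big\}.$$
Summing over $r$, and treating negative $t$ in the same way, we obtain
$$\sup_{|t|\le R}\big|N^{-1/2}S(x_0+wt)-\Psi_{\lambda,z}(t)\big|\le CL^A\rho^{\gamma'/2}\le L^{-19}/2.\tag{14}$$

*Step 3: localization.* We show that $S(x)<0$ for $x\ge x_R=x_0+Rw$. The left side is symmetric. Put $\nu=\lambda-\sigma R/4$ and $k_R=k(x_R)\le2Rm$.

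Under Assumption 2(a), (13) gives $p(x)\le p(x_R)\le\nu$ for all $x\ge x_R$. With $k=k(x)$, it follows that
$$S(x)\le S(x_R)+V(k,\nu)-V(k_R,\nu)-(k-k_R)\sigma R/4 .$$
By Lemma A.3(i), $\Psi_{\lambda,z}(R)\le L+7LR-R^2$. Together with (10) and (14), this yields, for large $L$,
$$\frac{S(x)}{\sqrt N}\le\Psi_{\lambda,z}(R)+1+L(2+4R)-\Big(\frac R2-L\Big)\frac{k-k_R}m\le-\frac{R^2}2-\frac R4\,\frac{k-k_R}m.\tag{15}$$

Under Assumption 2(b), $\ell$ is bounded away from zero. Assumption 1 then provides a fixed $\delta'>0$ such that $p(x)\le\mu-b(\mu)(x-x_0)/2\le\nu$ on $[x_R,x_0+\delta']$. So (15) holds on that interval. By Assumption 3, $k(x_0+\delta')-k_R\ge c'n$ for large $n$, with a fixed $c'>0$. Hence $S(x_0+\delta')\le-c'\sqrt NL^2n/(4m)$.

Since $p(x_0+\delta')<\lambda$, we have $y<f_\lambda(x_0+\delta')\le f_\lambda(x)$ for all $x\ge x_0+\delta'$, and so $p(x)<\lambda$ there. By (10), $S$ can rise by at most $2L\sqrt N(1+n/m)$ beyond $x_0+\delta'$. As $n\ge m$ and $L$ is large, $S$ stays negative.

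*Step 4: conclusion.* Since $S(x_0)=0$, both suprema defining $\Delta$ are attained in the window $|x-x_0|\le Rw$. By (14) and Lemma A.3(i),
$$|\Delta/\sqrt N-D_\lambda(z)|\le L^{-19}.$$
Take $z=Z_n(\lambda)\pm1/L$. By Lemma A.3(iii), $\Delta$ is positive for the upper sign and negative for the lower sign. Lemma A.1 gives
$$f_{\mu_-}(x_0)<\hat f_{\lambda,n}(x_0)\le f_{\mu_+}(x_0),\qquad \mu_\pm=\lambda+\sigma\{Z_n(\lambda)\pm1/L\}.\tag{16}$$
Assumption 1 with $u=0$ says that $F(f_\mu(x_0)|x_0)=\mu$. Applying $F(\cdot|x_0)$ to (16) therefore gives $|T_n(\lambda)-Z_n(\lambda)|\le1/L$. This proves (ii) with $c=\min(\kappa,\kappa c_1,1/16)$.

Under Assumption 4, $q(\lambda)\{f_\mu(x_0)-f_\lambda(x_0)\}/\sigma=z+O(L^2\rho^\gamma)$ for $\mu=\lambda+z\sigma$ and $|z|\le3L$. So (16) also proves (iii). ∎

**Proof of Corollary 2.2.** There are finitely many blocks, and $w\asymp n^{-1/3}$ and $N\asymp n^{2/3}$ on each. The numerator of $d_n$ is at most $o(n^{-1/3})+|u|\,\omega(u)$, where $\omega$ is bounded and tends to zero at zero. Hence $d_n(w)\to0$ and $R_n\to0$, and Theorem 2.1(iii) applies.

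In Abrevaya (2005), $F(y|x)=G(y-f_\lambda(x)|x)$ with $G(0|x)=\lambda$. Write $g$ for the density of $G$. Near $(0,x_0)$, the functions $f''_\lambda$, $g_z$, $G_{xx}$ and $g_{xx}$ are assumed bounded. Then $g$ is locally bounded, and by interpolation so is $g_x$. Thus $F$ has a Lipschitz gradient near $(f_\lambda(x_0),x_0)$. At that point $F_y=g(0|x_0)>0$ and $F_x=-g(0|x_0)f'_\lambda(x_0)<0$.

Assumptions 1, 2(b) and 4 therefore hold with $\Lambda=\{\lambda\}$, $\gamma=1$ and $\delta$ small, and $b(\lambda)=q(\lambda)f'_\lambda(x_0)$. The design condition of that paper implies Assumption 3 and the condition of the corollary. ∎

**Proof of Theorem 2.3.** If $w\to0$ and $N\to\infty$, then $nw\to\infty$. So $\rho_n(\lambda_n)\to0$, and Theorem 2.1 applies with $\Lambda_n=\{\lambda_n\}$.

Conversely, suppose that $T_n(\lambda_n)\xrightarrow{d}\mathcal Z$. Passing to a subsequence, assume that $\lambda=\lambda_n\le1/2$. The other case is the mirror image, with left and right and the two tails interchanged. By (4), $T_n\ge-\lambda/\sigma\ge-\sqrt N$. Since $\mathcal Z$ is unbounded below, $N\to\infty$.

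Suppose that $w\ge w_0>0$ along a further subsequence. Then $b\le C\sigma$ and $\sigma\le C\sqrt{\bar\lambda/n}$, and also $\bar\lambda/b=w\sqrt N/2\to\infty$. Fix $z\ge1$, and put $\mu=\lambda+z\sigma$ and $y=f_\mu(x_0)$. For large $n$, $\ell(\mu)=1$. Assumptions 1 and 2(a) then give
$$F(y|x)\le\nu=\lambda+C_1z\sigma\qquad\text{for all }x\ge x_0-\delta,$$
with $C_1$ free of $z$. Note that $\nu/\lambda\to1$.

Number the uniforms attached to the design points above $x_0-\delta$ as $U'_1,U'_2,\dots$, in order, and extend the sequence if necessary. For some fixed $\pi>0$ and all large $n$, at least $\pi n$ of these points lie in $(x_0-\delta,x_0]$. Consider the event
$$\sum_{i\le k}\{1(U_i'\le\nu)-\lambda\}<0\qquad\text{for all }\pi n\le k\le n .$$
On this event, $S(x)<S(x_0-\delta)$ for all $x\ge x_0$. Hence $T_n\ge z$ by Lemma A.1.

If $n\lambda\to\infty$, the invariance principle bounds the lower limit of the probability of the event from below by
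$$P\Big(\sup_{\pi\le s\le1}B(s)<-C_2z\Big)\ge e^{-Cz^2}.$$
If $n\lambda$ is bounded along a subsequence, the probability is at least $(1-\nu)^n$. The lower limit of this is bounded below by a positive constant free of $z$. In either case, $P(\mathcal Z\ge z)\ge e^{-Cz^2}$ for all $z\ge1$, which contradicts (5). ∎

**Proof of Theorem 2.4.** By Theorem 2.1, it suffices to treat $Z$. Write $J=J_n$.

For the upper bound, let $u\ge1$ and $\bar X_\lambda=u^{-1}\int_0^uX_\lambda(t)\,dt$. Averaging over $[0,u]$ shows that $\sup_{t\ge0}\Psi_{\lambda,u}(t)\ge\bar X_\lambda+2u^2/3$. So $Z(\lambda)>u$ implies that
$$\frac{X_\lambda(-v)-\bar X_\lambda}{v+u/3}>2u\qquad\text{for some }v\ge0 .$$
The left side is a centred Gaussian field in $(v,\lambda)$ with variance $1/(v+u/3)\le3/u$. By (6), with $m$ of order $u\tau$, its supremum over $v\ge0$ and a block has mean at most $C/\sqrt u$.

The Borell–TIS inequality (Adler and Taylor (2007, Theorem 2.1.1)) now bounds the probability that $Z$ exceeds $u$ somewhere in the block by $\exp(-2u^3/3+Cu^{3/2})$, for large $u$. Reflection in $t$ gives the same bound for $-Z$. A union bound over at most $J+2$ blocks proves the upper bound.

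For the lower bound, choose about $J/(\log J)^2$ levels $\lambda_j\in\Lambda_n$ with logit spacing $(\log J)^2$. By the Markov property of the Ornstein–Uhlenbeck process,
$$X_{\lambda_j}=rX'_j+\sqrt{1-r^2}\,W_j,\qquad r=e^{-(\log J)^2/2}.$$
Here each $X'_j$ is a two-sided Brownian motion, and the $W_j$ are independent two-sided Brownian motions.

Take $L=J^{2/\min(c_1,1)}$. With probability tending to one, Lemma A.3 holds at every $\lambda_j$, and $|X'_j(t)|$ and $|W_j(t)|$ are at most $L(1+|t|)$ for all $j$ and $t$. Replacing $X_{\lambda_j}$ by $W_j$ then changes $D_{\lambda_j}(z)$, for $|z|\le3L$, by at most $36rL^2<L^{-19}$. By Lemma A.3(iii), the $Z(\lambda_j)$ are within $1/L$ of independent copies of $\mathcal Z$. By (5), the maximum of these copies is $(1+o_P(1))(\frac32\log J)^{1/3}$. ∎

**Proof of Theorem 3.1.** Almost surely, $\sup_x|H_n(x)-H(x)|=o(n^{-1/3})$. So Corollary 2.2 holds conditionally on the covariates, and hence unconditionally. It follows that
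$$M_n=n^{1/3}\sup_\Lambda|\hat f_{\lambda,n}(x_0)-f_\lambda(x_0)|\xrightarrow{d}M=\sup_\Lambda|sZ| .$$

We first show, by a standard conditioning argument, that $M$ has no atoms. For $v>0$, let $Z^v(\lambda)$ be the smallest zero of $D_\lambda$ when the suprema are restricted to $|t|\le v/\tau(\lambda)$. By Lemma A.3, $P(Z^v=Z\text{ on }\Lambda)\to1$ as $v\to\infty$.

Regress $K$ on $\int_0^1\{K(v,\nu)-K(-v,\nu)\}\,d\nu$. For $|t|\le v$ this gives $K(t,\lambda)=K_0(t,\lambda)+\zeta t\bar\lambda$, where $\zeta$ is a nondegenerate normal variable independent of $K_0$. Therefore
$$Z^v(\lambda)=Z^v_0(\lambda)-\tfrac12\zeta\sqrt{\tau(\lambda)\bar\lambda},$$
where $Z_0^v$ depends only on $K_0$. Given $K_0$, the quantity $\sup_\Lambda|sZ^v|$ is the maximum of a strictly increasing and a strictly decreasing function of $\zeta$. It takes each value at most twice, so it has no atoms. Letting $v\to\infty$ shows that $M$ has none.

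The rest follows Politis and Romano (1994). The fraction of subsamples with $k_n^{1/3}\sup_\Lambda|\hat f^S_\lambda(x_0)-f_\lambda(x_0)|\le u$ is a U-statistic. Its mean tends to $P(M\le u)$, and its variance is at most $1/\lfloor n/k_n\rfloor$. Replacing $f_\lambda$ by $\hat f_{\lambda,n}$ changes each subsample statistic by at most $(k_n/n)^{1/3}M_n=o_P(1)$. The subsampling distribution function thus converges uniformly, in probability, to the continuous distribution function of $M$. Hence $P(M_n\le\hat c_n)\to1-\alpha$. ∎

**Proof of Corollary 4.1.** Let $G$ and $g$ be the distribution function and density of the errors. For each law in Table 1, $G(1-G)|g'|/g^2$ is bounded on $\{0<G<1\}$. Since $q=g\circ G^{-1}$, this says that $\log q$ is Lipschitz in the logit. Hence, for $\nu$ within logit distance one of $\mu$,
$$G^{-1}(\nu)-G^{-1}(\mu)=\frac{\nu-\mu}{q(\mu)}\{1+O(|\nu-\mu|/\bar\mu)\}.$$
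Inverting this relation gives
$$G(G^{-1}(\mu)-v)=\mu-q(\mu)v\{1+O(q(\mu)|v|/\bar\mu)\}$$
for $|v|$ at most a small multiple of $\bar\mu/q(\mu)$. Take $v=\phi(x_0+u)-\phi(x_0)$. Assumptions 1, 2(a), 3 and 4 follow, with $\Lambda=(0,1)$, $\gamma=1$ and $b=\phi'(x_0)q$.

For this design, $d_n(r)\le C\{r+(nr)^{-1}\}$. Also $w^{-3}\asymp nq^2/\bar\lambda$ and $N^{3/2}\asymp n\bar\lambda^2/q$. So $\rho_n(\lambda)\asymp\{n\psi(\lambda)\}^{-1/3}$ whenever $n\psi(\lambda)\ge1$.

In each row of Table 1, $\psi$ has the order of a regularly varying function with positive index, and (i) is equivalent to $n\psi(\lambda_n)\to\infty$. Under (i), summing a geometric series gives $R_n\le C\{n\psi(\lambda_n)\}^{-c/3}\to0$ for $\Lambda_n=[\lambda_n,1-\lambda_n]$. Theorem 2.1 then yields (iii) for both $T_n$ and $\tilde T_n$. Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 2.3. ∎
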